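\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}}
\def\Jc{\mathcal{J}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Nc{\mathcal{N}}
\def\Tc{\mathcal{T}}
\def\Vc{\mathcal{V}}
\def\eps{\varepsilon}
\def\e{\mathrm{e}}
\def\one{\mathbf{1}}

\title{Controlled Critical Branching Diffusions with Congestion on the Line:\\ A Renormalization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central planner steers critical branching Brownian particles on the real line, and pays for kinetic energy and for congestion at a short range $\eps$. The congestion cost $F$ is convex and superlinear, with $F''(r)=O(r)$ at infinity. We identify the large-population limit when the branching noise has intensity of order $1/\log(1/\eps)$, the diffusivity is $o(\eps)$, the mass of a particle is $o(\eps)$, and the initial data are well prepared. The limit is a deterministic mean field control problem in which $F$ is replaced by its image under the flow $\partial_sU=\sqrt{r\,\partial_r^2U}$.

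The same estimates give the long-time behaviour for fixed coefficients. If $F(r)=gr^{1+q}$ with $0<q\le2$, the minimal cost of a finite initial population over a horizon $T$ is equivalent to a constant, which we characterize, times $T(\log T)^{2q/(q+2)}$. For pair repulsion this is $T(\log T)^{2/3}$, whereas the best controls that see only a particle's ancestral Brownian path have a cost of order $T\log T$. The optimum is approached by a logarithmic (Dyson) repulsion whose strength depends on the scale and on the local density.
\end{abstract}

{\small
\noindent\textbf{MSC Classification---} 93E20, 60J80, 49N80, 60K35, 82C28.

\noindent\textbf{Keywords---} Stochastic control, branching diffusions, congestion, mean field limit, renormalization, Dyson repulsion.
\par}

\section{Introduction}

In low dimension, a population that branches critically and disperses by diffusion gathers into ever denser clumps \citep{Felsenstein,Dawson}. Population models usually prevent this by making births and deaths depend on the local density \citep{Etheridge}. Suppose instead that reproduction cannot be influenced, and that only the motion of the individuals can. It is then natural to ask how much effort it takes to keep them apart, and what remains of this effort in a macroscopic description.

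These are questions in the control of branching diffusions, a theory begun by \citet{Ustunel} and \citet{Nisio} and developed by \citet{Claisse}. Our starting point is \citet{Ocello26}, who allows interactions and describes the value function by an infinite system of Hamilton--Jacobi--Bellman (HJB) equations. That paper treats a kinetic example in which the particles do not interact, and singles out scaling limits as the next step. Two limiting models have been studied: controlled McKean--Vlasov branching diffusions \citep{CKLT,EHLT} and controlled superprocesses \citep{Ocello23}. Both keep the cost of the particle system. Without branching, local interactions also pass unchanged to the limit if their range shrinks slowly enough \citep{Oelschlager,Cardaliaguet}.

We add a short-range congestion cost $F$ to the kinetic problem, in dimension one and with a constant critical branching mechanism, and we find a limit of a different kind. Under Assumptions H1--H3 below, the branching noise vanishes, but it acts on a diverging number of length scales. Theorem~\ref{thm:MF} shows that the value converges to that of a deterministic transport problem with congestion, of the type studied by \citet{LS}. The congestion cost of the limit is $U(\theta,\cdot)$, where $\theta$ is the noise accumulated over all scales and
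\begin{equation}\label{eq:flow}
\partial_sU=\sqrt{r\,\partial_r^2U},\qquad U(0,\cdot)=F,
\end{equation}
in the sense of formula \eqref{eq:u} below.

The planner selects this regime when the coefficients are fixed and the horizon $T$ is long. For a pair repulsion of strength $g$, branching rate $\gamma$, offspring variance $\varsigma^2$ and one initial particle, Theorem~\ref{thm:long} gives the value
\[
v_T\sim C_1\,T\Big(\frac{g\gamma\varsigma^2}{2\pi}\log T\Big)^{2/3},
\]
where $C_1$ is a universal constant. Neither the diffusivity nor the shape of the interaction kernel appears. By comparison, doing nothing has a cost of order $T^{3/2}$, and the best controls that depend only on a particle's ancestral Brownian path have a cost of order $T\log T$ (Proposition~\ref{prop:anc}). Controls that make the particles interact therefore gain an unbounded factor over these. In dimension $d\ge2$ the same problem has a value of order $T$.

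Both theorems are proved by verification, with approximate solutions of the HJB equation built from the harmonic extension of the empirical measure to the upper half-plane. The height plays the role of a length scale. For the lower bound, the transport term is a Jacobian, which completes a square with the two running costs. This argument is in the spirit of the Bellman function method \citep{NTV} and of the treatment of Jacobians by extension \citep{BN}. The square vanishes on solutions of a Cauchy--Riemann system. This points to the repulsion of \citet{Dyson}, whose action on Stieltjes transforms is explicit \citep{RS}. For the upper bound we let the strength of that repulsion vary slowly with the scale. We also borrow the three-point symmetrization of \citet{Melnikov} and the modulated energy of \citet{Duerinckx} and \citet{Serfaty}.

The closest optimization problem that we know is that of \citet{BHH}. They balance spreading against pair repulsion on the deterministic binary tree, and find the optimal cost up to constants. Congestion there comes from growth, whereas here it comes from fluctuations. \citet{Koepernik} studies a deterministic equation motivated by the question of whether repulsion prevents clumping. \citet{BL} relate kinetic costs to branching Brownian motion through entropy minimization, with no congestion. Flows in the logarithm of the scale are known for uncontrolled systems \citep{BCGH,DG}. To our knowledge, the flow \eqref{eq:flow} and the exponent $2/3$ are new in this setting.

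Section~\ref{sec:setting} describes the model and states the two theorems. Section~\ref{sec:HJB} proves matching lower and upper bounds on the cost. Sections~\ref{sec:MF} and~\ref{sec:long} apply them to the mean field and long-time regimes. Two technical lemmas are proved in the appendices.

\section{Setting}\label{sec:setting}

\subsection{Notation}

\paragraph{Measures.} Let $M(\R)$ be the space of finite positive measures on $\R$ with the weak topology. We write $|\mu|$ for the total mass and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. The notation $X\lesssim Y$ means $X\le CY$, and the subscripts $r,s$ on functions of $(s,r)$ denote partial derivatives.

\paragraph{Harmonic extension.} For $y>0$ and $\mu\in M(\R)$, set
\[
P_y(x)=\frac{y}{\pi(x^2+y^2)},\quad Q_y(x)=\frac{x}{\pi(x^2+y^2)},\qquad
\rho(\cdot,y)=\rho^y=P_y*\mu,\quad\tilde\rho(\cdot,y)=\tilde\rho^y=Q_y*\mu .
\]
Thus $\tilde\rho^y=\Hc\rho^y$, where the Hilbert transform $\Hc$ is bounded on $L^p$ for $1<p<\infty$. With $\nabla=(\partial_x,\partial_y)$ and $z\ge y$, we have
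\begin{equation}\label{eq:P}
\partial_y\tilde\rho=\partial_x\rho,\quad\partial_x\tilde\rho=-\partial_y\rho,\quad
|\nabla P_y|\le\frac{P_y}{y},\quad P_y\le\frac zyP_z,\quad 2\pi P_y^2=\frac{P_y}{y}-\partial_yP_y .
\end{equation}
The derivatives of order $k$ of $P_y$ are $O(y^{-k}P_y)$. By Jensen's inequality, $y\mapsto\int\varphi(\rho^y)dx$ is nonincreasing when $\varphi$ is convex and $\varphi(0)=0$.

\subsection{Branching diffusion processes}

Fix a finitely supported offspring law $(p_k)$ with mean one and variance $\varsigma^2>0$, and real parameters $\gamma,\sigma,N>0$. Each particle dies at rate $\gamma$ and leaves, with probability $p_k$, $k$ children at its position. Let $\Vc_t$ be the set of labels alive at time $t$. While alive, particle $i$ moves according to
\[
dY^i_t=\beta^i_t\,dt+\sigma\,dB^i_t,
\]
with independent Brownian motions $B^i$. A control $\beta=(\beta^i)$ is \emph{admissible} if it is predictable for the filtration of all the Brownian motions and branching events, and if $\E\int\sum_{i\in\Vc_t}|\beta_t^i|^2dt$ is finite on the time interval considered. It may depend on the labels and on the whole past. This is the process of \citet[Section~2.2]{Ocello26}, with drift equal to the action. The feedbacks constructed below also satisfy the stronger integrability condition imposed there.

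Each particle carries the mass $1/N$. We write
\[
\mu_t=\frac1N\sum_{i\in\Vc_t}\delta_{Y^i_t},\qquad
\beta\mu=\frac1N\sum_{i}\beta^i\delta_{Y^i},\qquad
\int\beta^2d\mu=\frac1N\sum_i|\beta^i|^2,\qquad
\kappa=\frac{\gamma\varsigma^2}{2\pi N}.
\]
For a smooth functional $V$ with flat derivatives $\delta V$ and $\delta^2V$, It\^o's formula shows that $V(\mu_t)$ has drift $\Lc V=\Tc V+\Dc V+\Bc V$. The transport, diffusion and branching parts are
\begin{gather*}
\Tc V=\int\beta\,\partial_x\delta V\,d\mu,\qquad
\Dc V=\frac{\sigma^2}2\int\Big[\partial_x^2\delta V(x)+\frac1N\partial_1\partial_2\delta^2V(x,x)\Big]\mu(dx),\\
\Bc V=\gamma N\int\sum_kp_k\Big[V\Big(\mu+\frac{k-1}N\delta_x\Big)-V(\mu)\Big]\mu(dx).
\end{gather*}
The initial measure $\mu_0$ is deterministic. The mass $|\mu_t|$ is a martingale, and applying $\Bc$ to its powers gives
\begin{equation}\label{eq:mass}
\E|\mu_1|^k\lesssim|\mu_0|\,(|\mu_0|+\kappa)^{k-1},\qquad k=2,3,4 .
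\end{equation}

\subsection{Control problem}

Fix a probability density $\eta\in C_c^\infty(\R)$ and a bounded continuous function $\Psi$ on $M(\R)$. For $\eps>0$, let $\eta_\eps=\eps^{-1}\eta(\cdot/\eps)$ and $\ell=\log(1/\eps)$. The running cost and the value are
\[
\Cc_N(\beta)=\E\int_0^1\Big[\frac12\int\beta_t^2\,d\mu_t+\int F(\eta_\eps*\mu_t)\,dx\Big]dt,\qquad
v^N=\inf_\beta\big\{\Cc_N(\beta)+\E\Psi(\mu_1)\big\}.
\]
The choice $F(r)=r^2$ is a pair interaction. We let $\gamma,\sigma,\eps$ and $\mu_0$ depend on $N\to\infty$.

\begin{itemize}
\item[\bf H1] The function $F:[0,\infty)\to[0,\infty)$ is convex, and $C^2$ on $(0,\infty)$. Moreover $F(0)=0$, $F(r)/r\to\infty$ as $r\to\infty$, and $\sup_{r\ge1}F''(r)/r<\infty$.
\item[\bf H2] We have $\eps\to0$, $N\eps\to\infty$, $\sigma^2/\eps\to0$ and $\kappa\ell\to\theta\in(0,\infty)$.
\item[\bf H3] The measures $\mu_0$ converge weakly to a probability density $\rho_0\in C_c^\infty(\R)$, and $\|\eta_\eps*\mu_0\|_2$ is bounded.
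\end{itemize}
Under H2, Assumption H3 holds for instance when the particles start at the quantiles of $\rho_0$.

\subsection{The renormalized cost}

For $z\in\R^3$, set $f(z)=F(|z|)/|z|$, extended by continuity at $0$. Let $B$ be a Brownian motion in $\R^3$ and $e_1$ a unit vector. Define
\begin{equation}\label{eq:u}
u(s,z)=\inf_b\E\Big[f\Big(z+\int_0^sb_t^{-1/2}dB_t\Big)+\frac12\int_0^sb_t\,dt\Big],\qquad U(s,r)=r\,u(s,re_1).
\end{equation}
The infimum runs over progressively measurable processes $b$, each with values in some compact subset of $(0,\infty)$. The HJB equation of \eqref{eq:u} is $\partial_su=\sqrt{\Delta u}$, which is \eqref{eq:flow} for $U$. Heuristically, $s$ is a logarithmic length scale, $b$ is the strength of the repulsion at that scale, and $|z|$ is the density seen from a typical particle.

We only use \eqref{eq:flow} through smooth approximations. A \emph{regular flow} is a pair $(\bar U,c)$ of smooth nonnegative functions on $[0,\theta+1]\times[0,\infty)$ such that $c$, $1/c$ and the derivatives of $c$ are bounded, and
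\[
\bar U_{rr}=rc^2,\qquad\bar U_s=rc,\qquad\bar U(s,0)=0,\qquad\bar U(0,\cdot)\ge F .
\]
The next lemma is proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:flow}
Suppose that H1 holds.
\begin{enumerate}[(i)]
\item There is a sequence of regular flows along which $\bar U/r$ is locally uniformly bounded, $\bar U\to U$ pointwise, and $\bar U_r(s,0)\to u(s,0)$. In particular $U(s,\cdot)$ is convex and $U(s,r)\ge\max\{F(r),\,r\,u(s,0)\}$.
\item For each $\omega\in(0,1)$ there are smooth nonnegative functions $W,\hat c$ on $[0,\theta+1]\times[0,\infty)$, with $\hat c$ compactly supported and $W(s,0)=0$, such that
\[
W_{rr}=r\hat c^2,\quad W_s\le r\hat c+\omega F(r/2),\quad W(0,r)\le F(r)+\omega r,\quad W\ge U\text{ for }r\le1/\omega .
\]
\end{enumerate}
\end{lemma}

For a weakly continuous curve $(\rho_t)_{t\in[0,1]}$ of probability measures starting from $\rho_0$, let
\[
\Jc(\rho)=\inf\Big\{\int_0^1\!\!\int\Big[\frac12\rho w^2+U(\theta,\rho)\Big]dx\,dt\ :\ \partial_t\rho+\partial_x(\rho w)=0\Big\}+\Psi(\rho_1).
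\]
We set $\Jc(\rho)=+\infty$ unless $\rho_t$ has a density for almost every $t$.

\begin{theorem}[Renormalized mean field limit]\label{thm:MF}
Suppose that H1--H3 hold. Then $v^N\to\min\Jc$. If the controls $\beta^N$ are optimal up to $o(1)$, the laws of the corresponding processes $(\mu_t)$ are tight, and every limit point is carried by the minimizers of $\Jc$.
\end{theorem}

\begin{theorem}[Long-time cost]\label{thm:long}
Fix $\gamma,\sigma,g>0$ and $q\in(0,2]$. Starting from $n\ge1$ particles at arbitrary points of $\R$, let
\begin{equation}\label{eq:vT}
v_T=\inf_\beta\E\int_0^T\Big[\frac12\sum_{i\in\Vc_t}|\beta^i_t|^2+g\int\Big(\sum_{i\in\Vc_t}\eta(x-Y^i_t)\Big)^{1+q}dx\Big]dt .
\end{equation}
Then, as $T\to\infty$,
\[
v_T\sim C_q\,n\,T\,g^{\frac2{q+2}}\Big(\frac{\gamma\varsigma^2}{2\pi}\log T\Big)^{\frac{2q}{q+2}},\qquad
C_q=\inf_b\E\Big[\Big|\int_0^1b_t^{-1/2}dB_t\Big|^q+\frac12\int_0^1b_t\,dt\Big],
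\]
with $B$ and $b$ as in \eqref{eq:u}. We have $0<C_q<\infty$ and $C_2=\sqrt6$.
\end{theorem}

\section{Approximate solutions of the HJB equation}\label{sec:HJB}

In this section H1 and H2 hold, $N$ is large, and $\mu_0$ is arbitrary. Constants and $o(1)$ terms are deterministic. They do not depend on the configuration $\mu$ or on the velocities $\beta$.

\subsection{Multiscale functionals}

Let $H=\ell^{3/4}$. We use cutoffs $y_1<y_2\le1$ such that
\[
\log(1/y_1)\sim\ell,\qquad\log(1/y_2)=o(\ell),\qquad Ny_1\to\infty,\qquad\sigma^2/y_1\to0 .
\]
Set $s=s(y)=\kappa\log(y/y_1)$, so that $ds=\kappa\,dy/y$ and $s(y_2)\to\theta$. Double integrals in $dx\,dy$ or $dx\,ds$ are taken over $x\in\R$ and $y\in[y_1,y_2]$.

\begin{lemma}\label{lem:noise}
Let $\Phi(s,r)$ be smooth, with $\Phi(s,0)=\Phi_r(s,0)=0$ and with $\Phi_{rr},\Phi_{rrr},\Phi_{rrs}$ bounded. Let $h(x,y)$ be a fixed function with $|h|\lesssim1$ and $|y\partial_yh|\lesssim1/H$. Then $V(\mu)=\iint h\,\Phi(s,\rho)\,dx\,dy$ satisfies
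\begin{gather*}
\Tc V=\iint\partial_x[h\Phi_r]\;P_y*(\beta\mu)\,dx\,dy,\qquad
\Bc V=\frac12\iint h\,\Phi_{rr}\,\rho\,dx\,ds+o(1)|\mu|,\\
|\Dc V|\le o(1)\Big(|\mu|+\sup_{y_1\le y\le y_2}\int|\Phi_r|\,\rho\,dx\Big).
\end{gather*}
\end{lemma}

\begin{proof}
We have $\delta V=\int P_y*(h\Phi_r)\,dy$, which gives $\Tc V$. The two terms of $\Dc V$ are bounded by constants times $\sigma^2y_1^{-1}\sup_y\int|\Phi_r|\rho$ and $\sigma^2|\mu|/(Ny_1^2)$.

We expand $\Bc V$ by Taylor's formula. The first order vanishes by criticality. The third-order remainder is $\lesssim\kappa N^{-1}\iint P_y^3*\mu\,dx\,dy\lesssim\kappa|\mu|/(Ny_1)$. By \eqref{eq:P}, the second order is
\[
\pi\kappa\iint h\Phi_{rr}\,P_y^2*\mu\,dx\,dy=\frac\kappa2\iint h\Phi_{rr}\Big(\frac\rho y-\partial_y\rho\Big)dx\,dy .
\]
Finally, $h\Phi_{rr}\partial_y\rho=\partial_y[h\Phi_r]-\kappa h\Phi_{rs}/y-\Phi_r\partial_yh$, and $|\Phi_r|+|\Phi_{rs}|\lesssim r$. The term with $\partial_y\rho$ is therefore $\lesssim\kappa(1+\kappa\ell+\ell/H)|\mu|=o(1)|\mu|$.
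\end{proof}

\subsection{Lower bound}

Take $y_1=\eps\ell$ and $y_2=1/\ell$. The mean velocity and the kinetic energy at scale $y$ are
\[
w(\cdot,y)=\frac{P_y*(\beta\mu)}{\rho^y},\qquad E(y)=\frac12\int\rho w^2dx\le\frac12\int\beta^2d\mu ,
\]
with $E=0$ if $\mu=0$.

\begin{proposition}\label{prop:lower}
Let $\omega$ and $W$ be as in Lemma~\ref{lem:flow}(ii). Every admissible control satisfies
\[
\big(1+(\theta+1)\omega+o(1)\big)\,\Cc_N(\beta)\ge\E\int_0^1\Big[E_t(y_2)+\int W(\theta,\rho_t^{y_2})\,dx\Big]dt-(\omega+o(1))|\mu_0| .
\]
\end{proposition}

\begin{proof}
Let $V$ be the functional of Lemma~\ref{lem:noise} with $h=1$ and $\Phi_{rr}=2\hat c$. As $\hat c$ has compact support, $\Phi_r$ is bounded. Hence
\begin{equation}\label{eq:lownoise}
0\le V\lesssim y_2|\mu|,\qquad\Dc V+\Bc V=\iint\hat c\,\rho\,dx\,ds+o(1)|\mu| .
\end{equation}

\emph{Step 1: Completing the square.} Fix $\mu\ne0$ and $\beta$. Extend $s(y)$ as a constant for $y\ge y_2$. Set $\Pi(s,r)=\int_0^r2t\,\hat c(s,t)\,dt$ and
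\[
I_1(y)=\int\partial_x[\Pi(s,\rho)]\,w\,dx,\qquad I_2(y)=-\int W_r(s,\rho)\,\partial_y\rho\,dx .
\]
There are finitely many particles, so $\rho=O(x^{-2})$ as $|x|\to\infty$, and $|\nabla^kw|\lesssim y^{-k}\max_i|\beta^i|$. We may thus integrate by parts in $x$, and $I_1,I_2,E'$ vanish as $y\to\infty$. Since $\rho$ and $\rho w$ are harmonic, $\Delta(\rho w^2/2)=\rho|\nabla w|^2$. Therefore
\begin{gather*}
I_1'=\int2\hat c\rho\,(\partial_x\rho\,\partial_yw-\partial_y\rho\,\partial_xw)\,dx-s'\int\Pi_s\,\partial_xw\,dx,\\
I_2'=-\int\rho\,\hat c^2|\nabla\rho|^2dx-s'\int W_{rs}\,\partial_y\rho\,dx,\qquad E''=\int\rho|\nabla w|^2dx .
\end{gather*}
The function $I=I_1+I_2-(1+\sqrt\kappa)E'$ then satisfies
\begin{align*}
-I'={}&\int\rho\Big[(\partial_yw-\hat c\,\partial_x\rho)^2+(\partial_xw+\hat c\,\partial_y\rho)^2\Big]dx\\
&+\sqrt\kappa\int\rho|\nabla w|^2dx+s'\int\big(\Pi_s\,\partial_xw+W_{rs}\,\partial_y\rho\big)dx .
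\end{align*}

\emph{Step 2: The terms with $s'$.} Since $|\Pi_s|\lesssim r$, the term with $\sqrt\kappa$ and the term with $\Pi_s$ add up to at least $-C\kappa^{-1/2}(s')^2|\mu|$. Next, let $X(r)=\sqrt{1+r^2}-1\in[0,r]$. As $W_{srr}$ has compact support, the functions $CX\pm W_s(s,\cdot)$ are convex for $C$ large. Their integrals along $\rho^y$, with $s$ frozen, are nonincreasing in $y$, so
\[
\Big|\int W_{rs}\,\partial_y\rho\,dx\Big|\le-C\frac d{dy}\int X(\rho^y)\,dx .
\]
Using $s'=\kappa y^{-1}\one_{y<y_2}$, we obtain
\[
\int_{y_1}^{y_2}I\,dy=-\int_{y_1}^\infty(y\wedge y_2-y_1)\,I'\,dy\ge-C(\kappa^{3/2}\ell+\kappa)|\mu|=-o(1)|\mu| .
\]
Now $\int_{y_1}^{y_2}I_1\,dy=\Tc V$ and $I_2=s'\int W_s\,dx-\frac d{dy}\int W(s,\rho)\,dx$. Also $|W_s|\lesssim r$ and $s(y_2)\to\theta$. Hence
\begin{multline}\label{eq:lowT}
\Tc V+\iint W_s\,dx\,ds+(1+\sqrt\kappa)E(y_1)+\int W(0,\rho^{y_1})\,dx\\
\ge E(y_2)+\int W(\theta,\rho^{y_2})\,dx-o(1)|\mu| .
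\end{multline}

\emph{Step 3: Conclusion.} For $y\ge y_1$, \eqref{eq:P} gives $\rho^y\le(1+C/\ell)\,P_y*\eta_\eps*\mu$. The function $W(0,\cdot)$ is convex, nondecreasing and Lipschitz. Jensen's inequality and Lemma~\ref{lem:flow}(ii) therefore give
\begin{align*}
\int W(0,\rho^{y_1})\,dx&\le\int F(\eta_\eps*\mu)\,dx+(\omega+o(1))|\mu|,\\
\iint W_s\,dx\,ds&\le\iint\hat c\rho\,dx\,ds+(\theta+1)\,\omega\int F(\eta_\eps*\mu)\,dx .
\end{align*}
We insert these bounds and \eqref{eq:lownoise} into \eqref{eq:lowT}, integrate in time and take expectations. The result follows because $\E\int_0^1\Lc V\,dt=\E V(\mu_1)-V(\mu_0)\le Cy_2|\mu_0|$.
\end{proof}

\subsection{Upper bound}

Fix a regular flow $(\bar U,c)$ and a number $0<b_0<\min\{\inf c,1/8\}$. Fix also a continuous field $\bar\beta_t(x)$ with $|\bar\beta|+|\partial_x\bar\beta|\le M$, and a cutoff $y_2\in(0,1)$. Constants may depend on $\bar U$, $b_0$ and $M$, but not on $y_2$. The $o(1)$ terms may depend on all four. Choose $\alpha\to0$ so slowly that, with
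\[
y_1=\alpha\eps,\qquad a=\alpha^2\eps,
\]
we have $\alpha\ge1/\ell$, $Na\to\infty$ and $\sigma^2/a\to0$. Set $L=\e^{-H/2}$, which tends to zero faster than any power of $1/\ell$.

\paragraph{The feedback.} Let $\chi:(0,\infty)\to[0,1]$ be smooth, equal to $0$ outside $[2y_1,\e^{-H}]$ and to $1$ on $[y_1\e^H,\e^{-2H}]$, with $|y\chi'|\lesssim1/H$. Let $\tau(r)=r/(1+r/\ell)$. The strength of the repulsion at position $x$ and scale $y$ is
\[
b=b_0+b_1,\qquad b_1(x,y)=\frac{\chi(y)}H\int_H^{2H}\Big[c\big(s(y),\tau(\rho(x,y\e^\xi))\big)-b_0\Big]d\xi .
\]
It reads the density at scales much larger than $y$, and averages over many of them. This makes it vary slowly for every $\mu$. Indeed, \eqref{eq:P} and the bound $r\tau'+r^2|\tau''|\lesssim\ell$ give
\begin{equation}\label{eq:b}
0\le b_1\lesssim1,\qquad|y\,\partial_yb|\lesssim1/H,\qquad|y\,\partial_xb|+|y^2\partial_x^2b|\le L .
\end{equation}
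Let $K(x)=\operatorname{sign}(x)/(\pi(|x|+a))$, with $K(0)=0$. The feedback is
\begin{equation}\label{eq:feedback}
\beta=\bar\beta+R,\qquad R=b_0R_0+R_1,\qquad R_0=K*\mu,\qquad R_1(x)=-\int_0^\infty b_1(x,z)\,\partial_x\rho(x,z)\,dz .
\end{equation}
It is computed from $\mu_{t-}$ and evaluated at the position of each particle, so it does not use the labels. We have $|\beta|\lesssim1+|\mu|/a$. Between branching times, the particles thus solve an SDE with bounded measurable drift and constant nondegenerate diffusion. Such an equation has a unique strong solution \citep{Veretennikov}. The control is admissible, and by Girsanov's theorem the particles have distinct positions for almost every $t$. We only consider such configurations.

\paragraph{Estimates.} Set
\[
D=\|\rho^a\|_3,\qquad\Nc=|\mu|+D^3+\int\beta^2d\mu,
\]
and note that $\|\rho^a\|_2^2\le\Nc$. We call a term \emph{negligible} if it is $o(1)\Nc$.

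Call a nonnegative function $\varphi$ \emph{tame} if $\varphi(x')\lesssim\varphi(x)$ whenever $|x-x'|\le a$. Such a function satisfies $\int\varphi\,d\mu\lesssim\int\varphi\rho^a\,dx$. By the inequalities of Young and H\"older, tame kernels $k,k'$ then satisfy
\begin{equation}\label{eq:tame}
\begin{gathered}
\|k*\mu\|_p\lesssim\|k\|_1\|\rho^a\|_p,\qquad
\int(k*\mu)^{p-1}d\mu\lesssim\|k\|_1^{p-1}\|\rho^a\|_p^p\qquad(p=2,3),\\
\|k*((k'*\mu)\mu)\|_{3/2}\lesssim\|k\|_1\|k'\|_1D^2 .
\end{gathered}
\end{equation}
For $y\ge a$ and $0<t\le1$, the kernel $k_{y,t}(x)=P_y(x)\min\{1,t(1+|x|/y)\}$ is tame, and $\|k_{y,t}\|_1\lesssim\sqrt t$.

Define $\Phi$ by $\Phi_{rr}=c^2$ and $\Phi(s,0)=\Phi_r(s,0)=0$. Set
\[
\hat b(x,y)=b_1(x,2y),\qquad G(x)=\frac1\pi\log\frac{\sqrt{1+x^2}}{|x|+a},\qquad
A(x,y)=b_0\tilde\rho(x,y)-\int_y^1b_1(x,z)\,\partial_x\rho(x,z)\,dz .
\]
The field $A$ is the part of $R$ produced by the scales above $y$. Our approximate solution is $V=V_1+\frac12(V_0+V_2)$, where
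\[
V_0=\frac{b_0}2\int G*\mu\,d\mu,\qquad V_1=\iint\frac{\Phi(s,\rho)}b\,dx\,dy,\qquad V_2=\iint\hat b\,\rho^2\,dx\,dy .
\]
Since $-1\le G\le1+2\int_a^1P_{2y}\,dy$, we have
\begin{equation}\label{eq:Vsize}
-b_0|\mu|^2\le V\le C\int_{y_1}^{y_2}\|\rho^y\|_2^2\,dy+b_0\Big(|\mu|^2+\int_a^1\|\rho^y\|_2^2\,dy\Big).
\end{equation}
The following deterministic estimates are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
The following hold uniformly in $\mu$.
\begin{enumerate}[(i)]
\item $\int_{y_1}^1\|\nabla\rho(\cdot,y)\|_3\,dy\lesssim\ell^{2/3}D$. Hence $\int_{y_1}^1\|\nabla\rho(\cdot,y)\|_3\,\big(H^{-1}+\sqrt{a/y}\big)\,dy=o(1)D$.
\item $\|P_y*(R\mu)-\rho^yA(\cdot,y)\|_{3/2}\lesssim\big(H^{-1}+\sqrt{a/y}\big)D^2$ for $y\in[y_1,1]$.
\item For any velocities $\beta'$,
\[
\iint2\hat b\,\partial_x\rho\;P_y*(\beta'\mu)\,dx\,dy=-\int\beta'R_1\,d\mu+o(1)\Big(D^3+\int\beta'^2d\mu\Big).
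\]
\item $|\int\varphi R_1\,d\mu|\le o(1)(\|\varphi\|_\infty+\|\varphi'\|_\infty)\|\rho^a\|_2^2$ for every bounded Lipschitz $\varphi$.
\item $D^3\lesssim|\mu|+\int R^2d\mu$. Hence $\Nc\lesssim|\mu|+\int\beta^2d\mu$.
\item $\iint\rho\,(b-c(s,\rho))^2\,dx\,ds$ is negligible.
\item Up to negligible terms, $\Lc V_1$ and $\Lc V_2$ may be computed as if $b$ did not depend on $\mu$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:upper}
For some $\delta_N=o(1)+C\sqrt{y_2}$, the feedback \eqref{eq:feedback} satisfies
\begin{multline*}
(1-2b_0-\delta_N)\,\Cc_N(\beta)\le\E\int_0^1\Big[\frac12\int\bar\beta_t^2\,d\mu_t+\int\bar U(\theta,\rho_t^{y_2})\,dx\Big]dt\\
+V(\mu_0)+b_0(M+1)\,\E\big[|\mu_1|^2+|\mu_1|^3\big]+\delta_N|\mu_0| .
\end{multline*}
\end{proposition}

\begin{proof}
We write $\simeq$ for equality up to an error of size $(o(1)+C\sqrt{y_2})\Nc$. By Lemma~\ref{lem:est}(vii), we may apply Lemma~\ref{lem:noise} to $V_1$ and $V_2$, with $h=1/b$ and $h=\hat b$. The terms $\Dc V_1$ and $\Dc V_2$ are negligible. So are the parts of $\Tc V_1$ and $\Tc V_2$ that contain $\partial_xh$. Indeed, by \eqref{eq:b} and \eqref{eq:tame} they are $\lesssim L\int_{y_1}^{y_2}y^{-1}\int|\beta|\rho^{2y}\,d\mu\,dy\lesssim\ell L\Nc$.

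\emph{Step 1: The functional $V_1$ produces the congestion cost.} We have $|P_y*(\bar\beta\mu)-\bar\beta\rho^y|\lesssim k_{y,y}*\mu$. This has $L^2$ norm $\lesssim\sqrt y\,\|\rho^a\|_2$, while $\|\partial_x\rho^y\|_2\le\|\rho^a\|_2/y$. Together with Lemma~\ref{lem:est}(i)--(ii), this gives
\[
\Tc V_1\simeq\iint\frac{c^2}b\,\rho\,\partial_x\rho\,(A+\bar\beta)\,dx\,dy=-\iint\Pi(s,\rho)\,\partial_x\Big[\frac{A+\bar\beta}b\Big]dx\,dy ,
\]
where now $\Pi(s,r)=\bar U_r(s,r)-\bar U_r(s,0)=O(r^2)$. The term with $\partial_x\bar\beta$ is $\lesssim y_2\Nc$. The term with $\partial_xb$ is $\lesssim\ell^2L\Nc$, because $\|A(\cdot,y)\|_3\lesssim\ell D$. Harmonicity and an integration by parts in $z$ give
\[
\partial_xA=-b\,\partial_y\rho-\int_y^1\nabla b\cdot\nabla\rho\,(x,z)\,dz .
\]
Since $|\nabla b(x,z)|\lesssim1/(Hz)$, the last integral contributes $\lesssim H^{-1}D^2\int_{y_1}^1\|\nabla\rho(\cdot,z)\|_3\,dz$ to $\Tc V_1$, which is negligible. Using $\int\partial_y\rho\,dx=0$ and $\bar U_s=rc$, we are left with
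\[
\Tc V_1\simeq\iint\bar U_r\,\partial_y\rho\,dx\,dy\simeq\int\bar U(\theta,\rho^{y_2})\,dx-\int\bar U(0,\rho^{y_1})\,dx-\iint c\rho\,dx\,ds .
\]
As $\eta\in C_c^\infty$, we have $|\eta-P_\alpha*\eta|\lesssim\alpha P_1$. Hence $\eta_\eps*\mu\le\eta_\eps*\rho^{y_1}+C\alpha\rho^\eps$. The function $\bar U(0,\cdot)\ge F$ is convex and nondecreasing, with derivative $\lesssim1+r^2$. It follows that
\begin{equation}\label{eq:cong}
\int F(\eta_\eps*\mu)\,dx\le\int\bar U(0,\rho^{y_1})\,dx+C\alpha\Nc .
\end{equation}

\emph{Step 2: The functional $V_0+V_2$ produces the kinetic cost.} We have $G'=Q_1-K$. The measure $G''$ is the sum of a negative atom at $0$ and a function bounded by $C(|x|+a)^{-2}$. In the It\^o--Tanaka formula for $V_0(\mu_t)$, the local times therefore have a negative sign. We drop them, as we only need an upper bound. The remaining diffusion term is $\lesssim\sigma^2a^{-1}\|\rho^a\|_2^2$ by \eqref{eq:tame}, hence negligible. Lemma~\ref{lem:est}(iii) gives
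\[
\Tc(V_0+V_2)\simeq-\int\beta R\,d\mu+b_0\int\beta\,(Q_1*\mu)\,d\mu ,
\]
and the last term is at most $b_0(\int\beta^2d\mu+|\mu|^3)$. Moreover $\beta R=\beta^2-\bar\beta^2-\bar\beta R$. Since $K$ is odd, $|\int\bar\beta R_0\,d\mu|\le M|\mu|^2$. By Lemma~\ref{lem:est}(iv), $\int\bar\beta R_1\,d\mu$ is negligible.

\emph{Step 3: Branching terms and conclusion.} The functional $V_0$ is quadratic, so
\[
\Bc V_0=\pi\kappa b_0G(0)|\mu|=\kappa b_0\log(1/a)|\mu|\simeq\iint b_0\rho\,dx\,ds .
\]
Lemma~\ref{lem:noise}, the bound $|\hat b-b_1|\lesssim1/H$ and Lemma~\ref{lem:est}(vi) yield
\[
\Bc V-\iint c\rho\,dx\,ds\simeq\iint\rho\Big(\frac{c^2}{2b}+\frac b2-c\Big)dx\,ds=\iint\rho\,\frac{(b-c)^2}{2b}\,dx\,ds\simeq0 .
\]
Adding the three steps and using \eqref{eq:cong}, we find
\begin{multline*}
\Lc V+\Big(\frac12-b_0\Big)\int\beta^2d\mu+\int F(\eta_\eps*\mu)\,dx\\
\le\frac12\int\bar\beta^2d\mu+\int\bar U(\theta,\rho^{y_2})\,dx+b_0(M|\mu|^2+|\mu|^3)+(o(1)+C\sqrt{y_2})\Nc .
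\end{multline*}
For fixed $N$, all these terms, and the integrands of the martingale part of $V(\mu_t)$, are bounded by polynomials in $|\mu_t|$. We may thus integrate in time and take expectations. We conclude with Lemma~\ref{lem:est}(v) and the lower bound in \eqref{eq:Vsize}.
\end{proof}

\section{The mean field regime}\label{sec:MF}

\begin{proof}[Proof of Theorem~\ref{thm:MF}]
\emph{Step 1: Compactness.} Consider controls with bounded $\Cc_N$. For $\varphi\in C_b^2([0,1]\times\R)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\langle\varphi_t,\mu_t\rangle=\langle\varphi_0,\mu_0\rangle+\int_0^t\!\!\int(\partial_t\varphi+\beta\,\partial_x\varphi)\,d\mu\,dt'+r_t,\qquad
\E\sup_t|r_t|\lesssim(\sqrt\kappa+\sigma)\|\varphi\|_{C^2}.
\end{equation}
The integral is $\frac12$-H\"older in $t$, with a constant that is bounded in probability. Taking for $\varphi$ a cutoff at distance $m$ shows that $\limsup_N\E\sup_t\mu_t(|x|>2m)\lesssim1/m$. The processes $(\mu_t)$ are therefore tight in the Skorokhod space. Their limit points are continuous curves of probability measures starting from $\rho_0$.

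\emph{Step 2: Lower bound.} Let $\mu^\infty$ be the limit in law along a subsequence. For $\varphi\in C_c^\infty([0,1]\times\R)$, set
\[
\Kc_\varphi(\mu)=\langle\varphi_1,\mu_1\rangle-\langle\varphi_0,\mu_0\rangle-\int_0^1\Big\langle\partial_t\varphi+\frac12|\partial_x\varphi|^2,\mu_t\Big\rangle dt .
\]
Apply \eqref{eq:ito} to $P_{y_2}*\varphi$, with $y_2=1/\ell$, and use $w\,\partial_x\varphi\le\frac12w^2+\frac12|\partial_x\varphi|^2$. We get $\Kc_\varphi(\mu)\le\int_0^1E_t(y_2)\,dt$, up to an error that vanishes in $L^1(\P)$.

Fix $y>0$ and a finite set $S$ of test functions containing $0$. For large $N$ we have $y_2\le y$, so $\int W(\theta,\rho^{y_2})\ge\int W(\theta,\rho^y)$. Proposition~\ref{prop:lower} and Fatou's lemma give
\[
\liminf\big\{\Cc_N+\E\Psi(\mu_1)\big\}\ge\E\Big[\max_{\varphi\in S}\Kc_\varphi(\mu^\infty)+\int_0^1\!\!\int W(\theta,P_y*\mu_t^\infty)\,dx\,dt+\Psi(\mu_1^\infty)\Big]-C\omega ,
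\]
with $C$ independent of $\omega$. Letting $\omega\to0$ replaces $W$ by $U$, again by Fatou's lemma. We then let $S$ increase to a countable dense set, and $y\downarrow0$.

By the Riesz representation theorem, a finite value of $\sup_\varphi\Kc_\varphi(\mu^\infty)$ bounds the kinetic energy of some velocity field that transports $\mu^\infty$. Since $U(\theta,\cdot)$ is convex and superlinear, the congestion term is weakly lower semicontinuous and forces absolute continuity. Along the subsequence, we thus have
\begin{equation}\label{eq:liminf}
\liminf\big\{\Cc_N+\E\Psi(\mu_1)\big\}\ge\E\Jc(\mu^\infty)\ge\inf\Jc .
\end{equation}

\emph{Step 3: Smooth velocity fields suffice.} Let $(\rho,w)$ have finite cost, and let $\delta\in(0,1)$. Choose $\psi(x)=C/(1+x^2)$ with $\psi\ge\rho_0+1$ on the support of $\rho_0$. Choose a mollifier $\zeta$ supported in $[-\delta,\delta]$ with $\|\rho_0*\zeta-\rho_0\|_\infty\le\delta$. The pair
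\[
\rho'=(1-\delta)\,\rho*\zeta+\delta\psi,\qquad w'=(1-\delta)\,\frac{(\rho w)*\zeta}{\rho'}
\]
solves the continuity equation. It satisfies $\rho_0'\ge\rho_0$ and $w'\in L^2_tC^k_{\rm loc}$ for all $k$. The flow of $w'$ preserves the quantiles of $\rho'$, so it keeps the support of $\rho_0$ in a compact set.

Let $\bar\rho$ be the image of $\rho_0$ under this flow. Then $\bar\rho\le\rho'$ and $\|\rho'_t-\bar\rho_t\|_1\le\delta\|\psi\|_1$. By monotonicity and convexity, the running cost of $(\bar\rho,w')$ exceeds that of $(\rho,w)$ by at most $\delta\int U(\theta,\psi)\,dx$. Also $\bar\rho_1\to\rho_1$ weakly as $\delta\to0$. Finally, we may cut off $w'$ in space and mollify it in time, since $\bar\rho$ depends continuously on the field in $L^1_tC^2$. Hence $\inf\Jc$ is approached by fields $\bar w\in C_c^\infty([0,1]\times\R)$.

\emph{Step 4: The feedback tracks a smooth flow.} Fix such a field $\bar w$. The corresponding density $\bar\rho$ is smooth and compactly supported. We use the feedback \eqref{eq:feedback} with $\bar\beta=\bar w-b_0\Hc\bar\rho$, for which $M$ can be chosen independently of $b_0$. By H3 and \eqref{eq:P}, $\|P_y*\mu_0\|_2^2\lesssim\max\{1,\eps/y\}$. Thus \eqref{eq:Vsize} gives
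\[
V(\mu_0)\le Cy_2+C'b_0+o(1),
\]
where $C'$ does not depend on $b_0$. Proposition~\ref{prop:upper}, with $y_2$ small, shows that $\Cc_N$ is bounded. By Lemma~\ref{lem:est}(v), so is $\E\int_0^1D^3dt$. Every limit point therefore has a density $\rho\in L^3([0,1]\times\R)$ almost surely.

For $\varphi\in C_c^\infty(\R)$, Lemma~\ref{lem:est}(iv) and \eqref{eq:tame} give
\[
\int\varphi'R\,d\mu=\frac{b_0}{2\pi}\int\!\!\int\frac{\varphi'(x_1)-\varphi'(x_2)}{x_1-x_2}\,\mu(dx_1)\mu(dx_2)+o(1)\|\rho^a\|_2^2 .
\]
Passing to the limit in \eqref{eq:ito}, we see that $\rho$ is transported by $\bar\beta+b_0\Hc\rho$. Hence $\nu=\rho-\bar\rho$ solves
\[
\partial_t\nu+\partial_x(\bar w\nu+b_0\rho\,\Hc\nu)=0,\qquad\nu_0=0,
\]
with a flux in $L^1\cap L^{3/2}$. Let $\Ec(t)=\int|\hat\nu_t(\xi)|^2d\xi/(2\pi|\xi|)$. We compute this quantity for $P_y*\nu$ and let $y\downarrow0$, using $\Hc\nu\in L^3$. This shows that $\Ec$ is bounded and that
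\[
\Ec(t)=-2\int_0^t\!\!\int\big[\bar w\,\nu\,\Hc\nu+b_0\rho\,(\Hc\nu)^2\big]dx\,dt' .
\]
After symmetrization in Fourier variables, the Cauchy--Schwarz inequality gives
\[
\Big|\int\bar w\,\nu\,\Hc\nu\,dx\Big|\lesssim\int_{\xi\xi'>0}|\hat{\bar w}(\xi+\xi')\,\hat\nu(\xi)\,\hat\nu(\xi')|\,d\xi\,d\xi'\lesssim\Big(\int|\xi|^3|\hat{\bar w}|^2d\xi\Big)^{1/2}\Ec .
\]
Gr\"onwall's lemma yields $\nu=0$. Thus $\mu\to\bar\rho$ in probability.

\emph{Step 5: Upper bound.} For fixed $y_2$, the functional $\int\bar U(\theta,P_{y_2}*\mu)\,dx$ is weakly continuous and $O(|\mu|+|\mu|^3)$. By \eqref{eq:mass}, we can pass to the limit in Proposition~\ref{prop:upper}. We then use Jensen's inequality and let $y_2\to0$, to get
\[
\limsup v^N\le\frac1{1-2b_0}\Big(\int_0^1\!\!\int\Big[\frac12\bar\rho\,\bar\beta^2+\bar U(\theta,\bar\rho)\Big]dx\,dt+C'b_0\Big)+\Psi(\bar\rho_1),
\]
with a new constant $C'$ independent of $b_0$. Let $b_0\to0$, and then $\bar U\to U$ as in Lemma~\ref{lem:flow}(i). By Step 3, $\limsup v^N\le\inf\Jc$. Together with \eqref{eq:liminf}, this proves the convergence of $v^N$. For asymptotically optimal controls it also forces $\Jc(\mu^\infty)=\inf\Jc$ almost surely.
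\end{proof}

\section{The long-time regime}\label{sec:long}

\subsection{Asymptotics of the value}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
\emph{Step 1: Scaling.} Set
\[
\Lambda=\frac{\gamma\varsigma^2}{2\pi}\log T,\qquad\lambda=(g\Lambda^q)^{1/(q+2)},\qquad N=\Lambda T,\qquad\eps=\frac1{\lambda T}.
\]
We measure time in units of $T$, length in units of $\lambda T$, and mass in units of $N$. The units of speed and density are then $\lambda$ and $\Lambda/\lambda$. Since $\lambda^2=g(\Lambda/\lambda)^q$, we obtain
\[
v_T=TN\lambda^2\inf_\beta\Cc_N(\beta),\qquad\text{with }F(r)=r^{1+q}\text{ and }|\mu_0|=n/N .
\]
The rescaled system has branching rate $\gamma T$ and diffusivity $\sigma^2\eps/\lambda$. Moreover $\lambda\to\infty$, $N\eps=\Lambda/\lambda\to\infty$ and $\kappa=1/\log T$. Thus H1 and H2 hold, with $\theta=1$ and $u(1,0)=C_q$. It remains to show that $\inf\Cc_N\sim u(1,0)|\mu_0|$.

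\emph{Step 2: The two bounds.} By Lemma~\ref{lem:flow} and convexity, $W(1,r)\ge r\,u(1,0)$ for all $r$. Proposition~\ref{prop:lower}, with $\omega\to0$, gives $\liminf(\inf\Cc_N/|\mu_0|)\ge u(1,0)$.

For the converse, we apply Proposition~\ref{prop:upper} with $\bar\beta=0$. We have
\[
\int\bar U(1,\rho^{y_2})\,dx\le\bar U_r(1,0)\,|\mu|+C|\mu|^3/y_2^2 .
\]
By \eqref{eq:mass}, the second and third moments of the mass are $o(|\mu_0|)$. Since $\|\rho^y\|_2^2\le|\mu|^2/y$, \eqref{eq:Vsize} gives $V(\mu_0)\lesssim\ell|\mu_0|^2=o(|\mu_0|)$. Letting $T\to\infty$, $y_2\to0$, $b_0\to0$ and $\bar U\to U$, in this order, gives $\limsup(\inf\Cc_N/|\mu_0|)\le u(1,0)$.

\emph{Step 3: The constant.} The process $Z_t=\int_0^tb^{-1/2}dB$ is a time-changed Brownian motion in $\R^3$, with total time $\int_0^1dt/b\ge1/\int_0^1b\,dt$. If $\E\int_0^1b\,dt$ is small enough, $Z$ leaves the unit ball with probability at least $1/4$. Since $|Z|^q$ is a submartingale, we then have $\E|Z_1|^q\ge1/4$. Hence $C_q>0$, and the choice $b=1$ shows that $C_q<\infty$. For $q=2$ the cost equals $\E\int_0^1(3/b+b/2)\,dt$, whose minimum is $\sqrt6$.
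\end{proof}

\subsection{Examples}

\paragraph{Cubic and quadratic costs.} For $F(r)=r^3$, the computation above gives $U(\theta,r)=r^3+\sqrt6\,\theta r$. Branching then adds a fixed cost per unit mass and leaves the optimal macroscopic motion unchanged. For $F(r)=r^2$, scaling gives $u(\theta,0)=C_1\theta^{2/3}>0$, while constant controls show that $u(\theta,z)-|z|\to0$ as $|z|\to\infty$. In this case $U(\theta,\cdot)-F$ is not linear, so the limit problem has a different interaction from the particle system.

\paragraph{Controls without interaction.} We call a control \emph{ancestral} if $\beta^i_t$ is a fixed nonanticipative function of the Brownian path along the ancestral line of $i$. Under such a control, distinct families evolve independently.

\begin{proposition}\label{prop:anc}
Consider \eqref{eq:vT} in $\R^d$, with a probability density $\eta\in C_c^\infty(\R^d)$, $q=1$ and $n=1$. As $T\to\infty$, the infimum over ancestral controls is of order $T\log T$ if $d=1$. If $d\ge2$, both this infimum and $v_T$ are of order $T$.
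\end{proposition}

\begin{proof}
Let $dY=\beta\,dt+\sigma\,dB$ be the motion along one line, and let $\pi_{r,t}$ be the conditional law of $Y_t$ given the past at time $r$. Decomposing pairs of particles according to their splitting time, we find the cost
\[
J=\int_0^T\Big[\frac12\E|\beta_t|^2+g\|\eta\|_2^2+g\gamma\varsigma^2\int_0^t\E\|\eta*\pi_{r,t}\|_2^2\,dr\Big]dt .
\]
Take $\beta_t=\sigma m\int_0^t(1+t-r)^{m-1}dB_r$. Then $Y_t-Y_0=\sigma\int_0^t(1+t-r)^m\,dB_r$, and $\|\eta*\pi_{r,t}\|_2^2$ is of order $(1+t-r)^{-d(m+1/2)}$. For $d=1$, the choice $m=0$ gives $J\asymp T^{3/2}$ and $m=1/2$ gives $J\lesssim T\log T$. For $d\ge2$, the choice $m=1/4$ gives $J\lesssim T$. Every control, ancestral or not, costs at least $g\|\eta\|_2^2T$.

It remains to prove the lower bound for $d=1$. Let $S(r,t)=1+\E\operatorname{Var}(\pi_{r,t})$. The inequalities of Chebyshev and Jensen give $\E\|\eta*\pi_{r,t}\|_2^2\gtrsim S^{-1/2}$. Write $\beta_t=\E\beta_t+\int_0^th(r,t)\,dB_r$, so that
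\[
S(r,t)=1+\int_r^t\E\Big(\sigma+\int_{r'}^th(r',t')\,dt'\Big)^2dr' .
\]
Let $\Delta_T=\{(r,t):0\le r\le t-1\le T-1\}$. Hardy's inequality in the variable $t$ gives $\int_{\Delta_T}S\,(t-r)^{-3}\lesssim T+\E\int_0^T\beta^2dt\lesssim J$. By H\"older's inequality,
\[
T\log T\lesssim\int_{\Delta_T}\frac1{t-r}\le\Big(\int_{\Delta_T}S^{-1/2}\Big)^{2/3}\Big(\int_{\Delta_T}\frac S{(t-r)^3}\Big)^{1/3}\lesssim J .\qedhere
\]
\end{proof}

\section{Conclusion}

On the line, critical branching creates congestion at every length scale, and a nearly optimal planner responds at every scale. In the regime H2, the accumulated response changes the cost of the mean field limit through the flow \eqref{eq:flow}. The same flow gives the exact long-time growth of the value for power costs.

Several questions remain open. We characterize $C_1$ by a control problem, but we do not know it in closed form. We have not treated branching rates that depend on the density or on the control. The proof also relies on conjugate harmonic functions, and it does not identify a renormalized limit in higher dimension.

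\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

\emph{Step 1: Regular flows.} Away from the origin, $\Delta f=F''(|z|)/|z|\ge0$. Being continuous, $f$ is subharmonic on $\R^3$, and $\Delta f$ is bounded outside the unit ball. Let $\zeta_\delta$ be a radial mollifier. Then $f*\zeta_\delta\ge f$, and $f*\zeta_\delta\to f$ uniformly as $\delta\to0$. For $\delta,\delta'\in(0,1]$, set $\bar f=f*\zeta_\delta+\delta'|z|^2$. The function $\Delta\bar f$ is smooth, has bounded derivatives, and takes values in an interval $[6\delta',C_\delta]$.

On this range of values, the fast diffusion equation
\[
\partial_sm=\Delta\sqrt m,\qquad m(0,\cdot)=\Delta\bar f,
\]
is uniformly parabolic. It has a unique classical solution with values in the same interval and with derivatives bounded on bounded time intervals; see \citet[Chapter~V, Theorem~8.1]{LSU}, together with the Schauder estimates. By uniqueness, this solution is radial.

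Set $c=\sqrt m$ and $\bar u=\bar f+\int_0^sc\,ds'$. Then $\Delta\bar u=c^2$ and
\[
\partial_s\bar u=c=\min_{b>0}\Big\{\frac{\Delta\bar u}{2b}+\frac b2\Big\},
\]
with minimizer $b=c$. This feedback is Lipschitz, bounded, and bounded away from zero. By It\^o's formula, $\bar u$ is the value \eqref{eq:u} with $\bar f$ in place of $f$. Since $f\le\bar f\le f+o_\delta(1)+\delta'|z|^2$, we have $\bar u\ge u$. Moreover $\bar u$ is locally uniformly bounded, and $\bar u\to u$ pointwise as $\delta,\delta'\to0$. A radial function on $\R^3$ satisfies $(r\bar u)_{rr}=r\Delta\bar u$, so $(r\bar u,c)$ is a regular flow. Each such flow is convex in $r$ and lies above $F$ and $r\bar u(s,0)$. This proves (i).

\emph{Step 2: Truncation.} Let $r_0\ge1$. Let $\chi_0$ be a smooth cutoff equal to $1$ on $[0,r_0]$ and to $0$ on $[2r_0,\infty)$, obtained by scaling a fixed one. Set
\[
\hat c=c\chi_0,\qquad W(s,r)=r\,\bar u(s,0)+\int_0^r(r-t)\,t\,\hat c(s,t)^2\,dt .
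\]
Then $W_{rr}=r\hat c^2$, and $W=r\bar u\ge U$ for $r\le r_0$. Since $t\,\partial_s(c^2)=\partial_t^2(tc)$, two integrations by parts give
\[
W_s=rc\chi_0^2+\int_0^rt\,c(s,t)\,\partial_t^2\big[(r-t)\chi_0(t)^2\big]dt\le r\hat c+C_\delta'\,r\,\one_{r\ge r_0}\le r\hat c+\frac{C'_\delta\,r_0}{F(r_0/2)}F(r/2),
\]
where $C'_\delta$ does not depend on $\delta'$ or $r_0$. Also
\[
W(0,r)\le F(r)+\big(\|f*\zeta_\delta-f\|_\infty+12\,\delta'r_0^2\big)\,r .
\]
To obtain (ii), choose first $\delta$ small, then $r_0\ge1/\omega$ large, and finally $\delta'$ small.\qed

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

In integrals over pairs of points we write $d=x_1-x_2$. We will use $|d\,P_z'(d)|\le2P_z(d)$, and the following consequence of \eqref{eq:P}:
\begin{equation}\label{eq:diff}
|P_y(x-x_1)-P_y(x-x_2)|\le\min\{1,|d|/y\}\,\big(P_y(x-x_1)+P_y(x-x_2)\big).
\end{equation}

\paragraph{(i)} Since $\Delta\rho^3=6\rho|\nabla\rho|^2$, we have $D^3=6\int_a^\infty\!\int(y-a)\,\rho|\nabla\rho|^2dx\,dy$. As $y|\nabla\rho|\le\rho$ and $y_1\ge2a$, it follows that $\int_{y_1}^1\|y\nabla\rho\|_3^3\,dy/y\lesssim D^3$. H\"older's inequality for the measure $dy/y$ gives the first bound. Using also $\|y\nabla\rho\|_3\le D$, we see that the second integral is $\lesssim(\ell^{-1/12}+\sqrt\alpha)D$.

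\paragraph{(ii)} \emph{Step 1: Constant strength.} We start from the identity
\[
\frac{P_y(x-x_1)-P_y(x-x_2)}{\pi d}=P_y(x-x_1)Q_y(x-x_2)+P_y(x-x_2)Q_y(x-x_1).
\]
Let $\mathsf K$ be either $K$ or $Q_a$. This kernel is odd, and $|1-\pi d\,\mathsf K(d)|\lesssim a/(|d|+a)$. Symmetrizing in $(x_1,x_2)$ and using \eqref{eq:diff}, we get
\[
|P_y*((\mathsf K*\mu)\mu)-\rho^y\tilde\rho^y|\lesssim P_y*((k*\mu)\mu),\qquad k(d)=\frac a{(|d|+a)(|d|+y)} .
\]
The kernel $k$ is tame and $\|k\|_1\lesssim\sqrt{a/y}$. Hence
\begin{equation}\label{eq:dyson}
\|P_y*((\mathsf K*\mu)\mu)-\rho^y\tilde\rho^y\|_{3/2}\lesssim\sqrt{a/y}\,D^2 .
\end{equation}
This settles the part $b_0R_0$ of $R$.

\emph{Step 2: A single scale.} For $z\ge a$, set $\Theta_z=-z\,\partial_x\rho^z$, so that $|\Theta_z|\le\rho^z$. For a function $\varphi$ with $|\varphi|\lesssim1$ and $|\varphi'|\le L/z$, define
\[
\Gamma_z[\varphi]=P_y*(\varphi\Theta_z\mu)-\one_{z>y}\,\rho^y\varphi\Theta_z .
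\]
If $z>y$, the values of $\varphi\Theta_z$ at $x$ and $x_1$ differ by $\lesssim\min\{1,|x-x_1|/z\}(\rho^z(x)+\rho^z(x_1))$. Therefore
\[
|\Gamma_z[\varphi]|\lesssim\rho^z\,(k_{y,y/z}*\mu)+k_{y,y/z}*(\rho^z\mu).
\]
If $z\le y$, we symmetrize the odd kernel $zP_z'$ and use \eqref{eq:diff}, which gives
\[
|\Gamma_z[\varphi]|\lesssim\big(z/y+z\|\varphi'\|_\infty\big)\,P_y*(\rho^z\mu).
\]
In both cases, \eqref{eq:tame} yields
\begin{equation}\label{eq:Gamma}
\|\Gamma_z[\varphi]\|_{3/2}\lesssim\big(\min\{y/z,z/y\}^{1/2}+z\|\varphi'\|_\infty\big)D^2 .
\end{equation}
We also have
\begin{equation}\label{eq:comm}
\|\Gamma_z[\varphi]-\varphi\,\Gamma_z[1]\|_{3/2}\lesssim L^{1/4}D^2 .
\end{equation}
For $z<\sqrt L\,y$ this follows from \eqref{eq:Gamma}. For $z\ge\sqrt L\,y$ it follows from \eqref{eq:tame}, as the difference is then $\lesssim k_{y,\sqrt L}*(\rho^z\mu)$.

\emph{Step 3: Summing the scales.} The part of $P_y*(R\mu)-\rho^yA$ that comes from $b_1$ is $\int_a^1\Gamma_z[b_1(\cdot,z)]\,dz/z$. By \eqref{eq:comm}, it equals $\int_a^\infty b_1(\cdot,z)\,\Gamma_z[1]\,dz/z$ up to $O(\ell L^{1/4}D^2)$ in $L^{3/2}$. By \eqref{eq:b}, $|b_1(x,z)-b_1(x,y)|\lesssim|\log(z/y)|/H$. In view of \eqref{eq:Gamma}, we may thus replace $b_1(\cdot,z)$ by $b_1(\cdot,y)$ with an error $O(D^2/H)$. Finally, \eqref{eq:P} gives $\int_y^\infty\Theta_z\,dz/z=\tilde\rho^y$, so
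\[
\int_a^\infty\Gamma_z[1]\,\frac{dz}z=P_y*((Q_a*\mu)\mu)-\rho^y\tilde\rho^y .
\]
This is bounded by \eqref{eq:dyson}.

\paragraph{(iii)} By \eqref{eq:b},
\[
\big|P_y*(\hat b(\cdot,y)\,\partial_x\rho^y)-\hat b(\cdot,y)\,\partial_x\rho^{2y}\big|\lesssim y^{-1}k_{y,L}*\rho^y .
\]
The right side has norm $\lesssim y^{-1}\sqrt L\,D^{3/2}$ in $L^2(\mu)$. Moreover $\int_{y_1}^{y_2}2\hat b(\cdot,y)\,\partial_x\rho^{2y}\,dy=-R_1$. We integrate against $\beta'\mu$, and obtain the claim with $o(1)=O(\ell\sqrt L)$.

\paragraph{(iv)} Suppose that $\|\varphi\|_\infty+\|\varphi'\|_\infty\le1$. Symmetrizing $zP_z'$ gives
\[
\Big|\int\varphi\,b_1(\cdot,z)\,\Theta_z\,d\mu\Big|\lesssim(z+L)\int\rho^z\,d\mu\lesssim(z+L)\|\rho^a\|_2^2 .
\]
It remains to integrate against $dz/z$ over $[2y_1,\e^{-H}]$.

\paragraph{(v)} We expand $\int R_0^2\,d\mu$ as a sum over particles. The terms that involve two particles are nonnegative. Three particles with consecutive gaps $d,d'>0$ contribute $2N^{-3}$ times
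\[
K(d)K(d+d')+K(d')K(d+d')-K(d)K(d')=\frac a{\pi^2(d+a)(d'+a)(d+d'+a)}>0 .
\]
Partition $\R$ into intervals $I$ of length $a$, and let $n_I$ be the number of particles in $I$. Then
\begin{equation}\label{eq:three}
D^3\lesssim\frac1{N^3a^2}\sum_In_I^3\lesssim\frac1{N^3a^2}\sum_I\big[n_I(n_I-1)(n_I-2)+n_I\big]\lesssim\int R_0^2\,d\mu+|\mu| .
\end{equation}
We now show that $R_1$ cannot cancel $b_0R_0$. By (iii), \eqref{eq:dyson} and (i), up to an error $o(1)(D^3+\int R_0^2\,d\mu)$, the integral $\int R_0R_1\,d\mu$ equals
\[
-\iint\hat b\,\tilde\rho\,\partial_x(\rho^2)\,dx\,dy=-\frac13\iint\hat b\,\partial_y(\rho^3)\,dx\,dy+O(\ell LD^3).
\]
Jensen's inequality gives $(\rho^{y+t})^3\le P_t*(\rho^y)^3$. The bound on $\partial_x^2b$ in \eqref{eq:b} gives $|P_t*\hat b-\hat b|\lesssim t\sqrt L/y$. Since $\hat b\ge0$, letting $t\downarrow0$ yields $\int\hat b\,\partial_y(\rho^3)\,dx\le C\sqrt L\,D^3/y$. Therefore
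\[
\int R^2d\mu\ge b_0^2\int R_0^2\,d\mu+2b_0\int R_0R_1\,d\mu\ge(b_0^2-o(1))\int R_0^2\,d\mu-o(1)D^3 .
\]
With \eqref{eq:three}, this proves the first claim. The second follows from $|R|\le|\beta|+M$.

\paragraph{(vi)} The scales where $\chi\ne1$ contribute $\lesssim\kappa H|\mu|$. On the other scales, $(b-c)^2\lesssim|b-c|$ is at most a constant times an average, over $z\in[y\e^H,y\e^{2H}]$, of $|\rho^y-\rho^z|+(\rho^z)^2/\ell$. By Plancherel's formula,
\[
\|\rho^y-\rho^z\|_2^2\le\|\rho^y\|_2^2-\|\rho^{y\e^{2H}}\|_2^2 .
\]
The integral of the right side against $ds$ telescopes, and is at most $2\kappa H\|\rho^a\|_2^2$. By the Cauchy--Schwarz inequality, the total is $\lesssim(\sqrt{\kappa H}+1/\ell)\Nc$. This is negligible, since $\kappa H\lesssim\ell^{-1/4}$.

\paragraph{(vii)} Both functionals have the form $\iint h\,\Phi(s,\rho)\,dx\,dy$, with $|\Phi|\lesssim r^2$, $|\Phi_r|\lesssim r$ and $|\Phi_{rr}|\lesssim1$. The weight $h(x,y)$ depends on $\mu$ only through the values $\tau(\rho^z(x))$ with $z\ge y\e^H$. Each additional term is bounded by an average over such $z$, so we estimate it for a fixed ratio $z/y$.

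In $\Tc$, the additional integrand is at most a constant times
\[
\rho^2\,\tau'(\rho^z)\,z^{-1}P_z*(|\beta|\mu)\le\rho^2\,\tau'(\rho^z)\,z^{-1}\big(\rho^z\,P_z*(\beta^2\mu)\big)^{1/2}\le\frac{\ell L}y\,\rho^{3/2}\big(P_z*(\beta^2\mu)\big)^{1/2}.
\]
Here we used $\rho^y\le(z/y)\rho^z$ and $r\tau'(r)\le\ell$. The integral is $\lesssim\ell^2L\Nc$.

In $\Bc$, consider an atom $x_1$ of $\mu$, and let $h_t$ be the weight computed from $\mu+t\delta_{x_1}$, where $-1/N\le t\le C/N$. The additional increment is the integral of $(h_t-h_0)\,\Phi(s,\rho+tP_y)$, with all kernels evaluated at $x-x_1$. Its linear part in $t$ has mean zero under the offspring law. We have $|\partial_th_t|\lesssim P_z$, $|\partial_t^2h_t|\lesssim P_z^2$ and $P_y/N\le\rho$. The second derivative in $t$ is therefore
\[
\lesssim\rho^2P_z^2+\rho P_yP_z\le z^{-1}(\rho^2P_z+\rho P_y).
\]
Integrating against $\kappa\,\mu(dx_1)\,dx\,dy$ gives $\lesssim\kappa\ell\,\e^{-H}\Nc$.

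In $\Dc$, the additional second-order terms obey the same bound, with $\kappa$ replaced by $\sigma^2/(Ny^2)\le1$. The additional first-order term is $\lesssim\sigma^2\iint\rho^2\,\tau'(\rho^z)\,\rho^z z^{-2}dx\,dy\lesssim\sigma^2y_1^{-1}\ell\,\e^{-2H}\Nc$. All these terms are negligible.\qed

\begin{thebibliography}{99}\small

\bibitem[Baillon et~al.(1995)]{BCGH} Baillon, J.-B., Cl\'ement, P., Greven, A., and den Hollander, F. (1995). On the attracting orbit of a non-linear transformation arising from renormalization of hierarchically interacting diffusions. Part I: The compact case. \emph{Canad. J. Math.}, 47.

\bibitem[Baradat and Lavenant(2021)]{BL} Baradat, A. and Lavenant, H. (2021). Regularized unbalanced optimal transport as entropy minimization with respect to branching Brownian motion. arXiv:2111.01666.

\bibitem[Bovier et~al.(2024)]{BHH} Bovier, A., Hartung, L., and den Hollander, F. (2024). Self-repellent branching random walk. arXiv:2407.15533.

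\bibitem[Brezis and Nguyen(2011)]{BN} Brezis, H. and Nguyen, H.-M. (2011). The Jacobian determinant revisited. \emph{Invent. Math.}, 185.

\bibitem[Cardaliaguet(2017)]{Cardaliaguet} Cardaliaguet, P. (2017). The convergence problem in mean field games with local coupling. \emph{Appl. Math. Optim.}, 76.

\bibitem[Claisse(2018)]{Claisse} Claisse, J. (2018). Optimal control of branching diffusion processes: a finite horizon problem. \emph{Ann. Appl. Probab.}, 28.

\bibitem[Claisse et~al.(2025)]{CKLT} Claisse, J., Kang, J., Lan, T., and Tan, X. (2025). Optimal control of McKean--Vlasov branching diffusion processes. arXiv:2512.00633.

\bibitem[Dawson(1977)]{Dawson} Dawson, D.~A. (1977). The critical measure diffusion process. \emph{Z. Wahrsch. Verw. Gebiete}, 40.

\bibitem[Duerinckx(2016)]{Duerinckx} Duerinckx, M. (2016). Mean-field limits for some Riesz interaction gradient flows. \emph{SIAM J. Math. Anal.}, 48.

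\bibitem[Dunlap and Gu(2022)]{DG} Dunlap, A. and Gu, Y. (2022). A forward-backward SDE from the 2D nonlinear stochastic heat equation. \emph{Ann. Probab.}, 50.

\bibitem[Dyson(1962)]{Dyson} Dyson, F.~J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.}, 3.

\bibitem[Ekren et~al.(2026)]{EHLT} Ekren, I., He, X., Lan, T., and Tan, X. (2026). Comparison of viscosity solutions for a class of non-linear PDEs on the space of finite nonnegative measures. arXiv:2601.10586.

\bibitem[Etheridge(2004)]{Etheridge} Etheridge, A.~M. (2004). Survival and extinction in a locally regulated population. \emph{Ann. Appl. Probab.}, 14.

\bibitem[Felsenstein(1975)]{Felsenstein} Felsenstein, J. (1975). A pain in the torus: some difficulties with models of isolation by distance. \emph{Amer. Nat.}, 109.

\bibitem[Koepernik(2023)]{Koepernik} Koepernik, P. (2023). On a repulsion-diffusion equation with immigration. arXiv:2304.06990.

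\bibitem[Ladyzhenskaya et~al.(1968)]{LSU} Ladyzhenskaya, O.~A., Solonnikov, V.~A., and Ural'tseva, N.~N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem[Lavenant and Santambrogio(2017)]{LS} Lavenant, H. and Santambrogio, F. (2017). Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games. arXiv:1705.05658.

\bibitem[Melnikov(1995)]{Melnikov} Melnikov, M.~S. (1995). Analytic capacity: discrete approach and curvature of measure. \emph{Sb. Math.}, 186.

\bibitem[Nazarov et~al.(2001)]{NTV} Nazarov, F., Treil, S., and Volberg, A. (2001). Bellman function in stochastic control and harmonic analysis. \emph{Oper. Theory Adv. Appl.}, 129.

\bibitem[Nisio(1985)]{Nisio} Nisio, M. (1985). Stochastic control related to branching diffusion processes. \emph{J. Math. Kyoto Univ.}, 25.

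\bibitem[Ocello(2023)]{Ocello23} Ocello, A. (2023). Controlled superprocesses and HJB equation in the space of finite measures. arXiv:2306.15962.

\bibitem[Ocello(2026)]{Ocello26} Ocello, A. (2026). Controlled interacting branching diffusion processes: a viscosity approach. arXiv:2601.11294.

\bibitem[Oelschl\"ager(1985)]{Oelschlager} Oelschl\"ager, K. (1985). A law of large numbers for moderately interacting diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete}, 69.

\bibitem[Rogers and Shi(1993)]{RS} Rogers, L.~C.~G. and Shi, Z. (1993). Interacting Brownian particles and the Wigner law. \emph{Probab. Theory Related Fields}, 95.

\bibitem[Serfaty(2020)]{Serfaty} Serfaty, S. (2020). Mean field limit for Coulomb-type flows. \emph{Duke Math. J.}, 169.

\bibitem[\"Ust\"unel(1981)]{Ustunel} \"Ust\"unel, S. (1981). Construction of branching diffusion processes and their optimal stochastic control. \emph{Appl. Math. Optim.}, 7.

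\bibitem[Veretennikov(1981)]{Veretennikov} Veretennikov, A.~Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR-Sb.}, 39.

\end{thebibliography}

\end{document}
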